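\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\bx}{\bar x}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Smooth penalization and convergence of\\ inexact alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of the theorem of Kruger and Thao on linear convergence of inexact alternating projections for intrinsically transversal closed sets in a Hilbert space.
The contraction estimate is read off from Fermat's rule for a smooth function; no slopes, error bounds or subdifferential calculus are needed.
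Their companion theorem for uniformly regular sets also receives a short proof, with a better rate.
\end{abstract}

\section{Introduction}

This article is concerned with the local convergence of alternating projections for two closed, possibly nonconvex sets $A$ and $B$ when the projections are computed only approximately.
Our aim is to simplify the proof of the main result of Kruger and Thao \cite[Theorem~31]{KT}, reproduced below as Theorem~\ref{main}, while keeping its Hilbert space setting, its range of parameters and its rate.

For exact projections in a Euclidean space, Lewis, Luke and Malick \cite{LLM} proved local linear convergence when the pair of sets is \emph{uniformly regular} and one of them is \emph{super-regular}.
Drusvyatskiy, Ioffe and Lewis \cite{DIL} removed the second assumption and weakened the first to \emph{intrinsic transversality}, called \emph{DIL-restricted regularity} in \cite{KT}.
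The framework of Noll and Rondepierre \cite{NR} covers this result too, by way of the key estimate of \cite{DIL}.
Kruger and Thao extended it to inexact projections in Hilbert spaces.

The proofs in \cite{DIL,KT} share one scheme.
An error bound in terms of slopes \cite{Iof} is obtained from the Ekeland variational principle or, in finite dimensions, by compactness.
Slopes are converted into normals, which in \cite{KT} is done by a fuzzy sum rule for subdifferentials.
This yields a \emph{distance decrease} theorem, whose assumption is then verified at all points of $A$ near the current iterate.
The most direct Hilbert space argument known to us, given for exact projections by Bui, Loxton and Moeini \cite[Theorem~2 and Lemma~7]{BLM}, bypasses the error bound.
It still needs the Ekeland principle, the fuzzy sum rule and the distance decrease theorem.

We replace this chain by one minimization.
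Let $a\in A$ and $b\in B$ be consecutive iterates, and minimize over $A$ the function
\[
x\mapsto\|x-b\|+\gamma\sqrt{\|x-a\|^2+\eps^2}.
\]
The function is smooth on $A$, so Fermat's rule supplies a normal to $A$ at the minimizer $u$ itself, and this normal points roughly towards $b$.
Intrinsic transversality forbids such a normal near $a$.
Hence $u$ is far from $a$, and it can afford the penalty only by being substantially closer to $b$.
In finite dimensions nothing more is required.
In a Hilbert space, a minimizer is obtained after a small perturbation by the nested sets construction of Borwein and Preiss \cite{BP}, which we write out in full.

Section~\ref{S2} recalls the regularity properties.
Subsection~\ref{S31} contains the proof of the main theorem.
Subsection~\ref{S32}, which is independent of it, treats the second convergence result of Kruger and Thao \cite[Theorem~34]{KT}.

Throughout, $X$ is a real Hilbert space, $A,B\subset X$ are closed and $\bx\in A\cap B$.
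We write $\Sp$ for the unit sphere, $\B_\rho(x)$ for an open ball and $d(x,A)$ for the distance from $x$ to $A$, and we set $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.
A sequence converges to $\hat x$ with \emph{$R$-linear rate} $c\in[0,1)$ if $\|x_n-\hat x\|\le Mc^n$ for some $M$ and all large $n$.

\section{Regularity properties of pairs of sets}\label{S2}

The \emph{Fr\'echet normal cone} to $A$ at $a\in A$ is the closed convex cone
\[
N_A(a):=\{v\in X\mid \ang{v,x-a}\le o(\|x-a\|)\mbox{ as }x\to a,\ x\in A\}.
\]
\emph{Fermat's rule} is immediate from this definition: if $u$ minimizes $f$ over $A$ and $f$ is Fr\'echet differentiable at $u$, then $-\nabla f(u)\in N_A(u)$.

\subsection{DIL-restricted regularity}

\begin{definition}[\cite{DIL,KT}]
Let $\hat\theta_4[A,B](\bx)$ be the supremum of the numbers $\theta$ for which there is a $\rho>0$ such that
\begin{equation}\label{IT}
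\max\left\{d\left(\frac{b-a}{\|a-b\|},N_A(a)\right),\,
d\left(\frac{a-b}{\|a-b\|},N_B(b)\right)\right\}>\theta
\end{equation}
for all $a\in(A\setminus B)\cap\B_\rho(\bx)$ and $b\in(B\setminus A)\cap\B_\rho(\bx)$.
The pair $\{A,B\}$ is \emph{DIL-restrictedly regular} at $\bx$ if $\hat\theta_4[A,B](\bx)>0$.
\end{definition}

The property is symmetric in $A$ and $B$.
The constant is at most $1$, unless the condition is vacuous for small $\rho$, in which case it is $+\infty$.

\subsection{Uniform regularity and super-regularity}

The next two properties are used only in Subsection~\ref{S32}.
We take their descriptions in terms of normals as definitions; cf.\ \cite[Section~2]{KT}.

\begin{definition}
The pair $\{A,B\}$ is \emph{uniformly regular} at $\bx$ if
\begin{multline*}
\hat c:=\lim_{\rho\downarrow0}\sup\big\{-\ang{u,v}\mid u\in N_A(a)\cap\Sp,\ v\in N_B(b)\cap\Sp,\\
a\in A\cap\B_\rho(\bx),\ b\in B\cap\B_\rho(\bx)\big\}<1.
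\end{multline*}
The set $A$ is \emph{super-regular} at $\bx$ if for every $\eta>0$ there is a $\delta>0$ such that
$\ang{u,x-a}\le\eta\|u\|\,\|x-a\|$ whenever $x,a\in A\cap\B_\delta(\bx)$ and $u\in N_A(a)$.
\end{definition}

\section{Convergence of inexact alternating projections}

\subsection{Convergence under DIL-restricted regularity}\label{S31}

For $\tau\in(0,1]$ and $\sigma\in[0,1)$, put
\[
P_A^{\tau,\sigma}(x):=\{a\in A\mid \tau\|x-a\|\le d(x,A),\ d(x-a,N_A(a))\le\sigma\|x-a\|\}.
\]

\begin{definition}[\cite{KT}]
A sequence of \emph{$(\tau,\sigma)$-alternating projections} for $\{A,B\}$ is a sequence $\{x_n\}$ with
$x_{2n+1}\in P_B^{\tau,\sigma}(x_{2n})$ and $x_{2n+2}\in P_A^{\tau,\sigma}(x_{2n+1})$ for all $n\ge0$.
\end{definition}

We need one lemma, which carries out the minimization described in the Introduction.

\begin{lemma}[Smooth penalization]\label{pen}
Let $a\in A$, $b\notin A$ and $\gamma,\eps>0$.
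There is a point $u\in A$ such that
\begin{gather}
\label{value}
\|u-b\|+\gamma\max\{\|u-a\|-\eps,0\}\le\|a-b\|,\\
\label{normal}
d\left(\frac{b-u}{\|b-u\|},N_A(u)\right)\le\gamma+\eps.
\end{gather}
\end{lemma}

\begin{proof}
The function $h(x):=\sqrt{\|x\|^2+\eps^2}-\eps$ is continuously differentiable, with $\|\nabla h\|\le1$, $h(0)=0$ and $h(x)\ge\max\{\|x\|-\eps,0\}$.
Put
\[
f_1:=\|\cdot-b\|+\gamma h(\cdot-a),\qquad S_1:=\{x\in A\mid f_1(x)\le\|a-b\|\}.
\]
The set $S_1$ is closed and bounded, it contains $a$, and all its points satisfy \eqref{value}.
By Fermat's rule, it is enough to find a $u\in S_1$ minimizing over $A$ a function $\|\cdot-b\|+g$, where $g$ is Fr\'echet differentiable and $\|\nabla g\|\le\gamma+\eps$.
If $\dim X<\infty$, a minimizer of $f_1$ will do.

In general, given $f_n$ and a nonempty sublevel set $S_n$ of $f_n$ on $A$, choose $u_n\in S_n$ with $f_n(u_n)\le\inf_Af_n+4^{-n}$, and put
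\[
f_{n+1}:=f_n+\eps2^{-n}h(\cdot-u_n),\qquad S_{n+1}:=\{x\in A\mid f_{n+1}(x)\le f_n(u_n)\}.
\]
Then $u_n\in S_{n+1}\subset S_n$.
Every $x\in S_{n+1}$ satisfies $\eps2^{-n}h(x-u_n)\le4^{-n}$, so the diameters of the closed sets $S_n$ tend to $0$, and these sets have a common point $u$.
For all $x\in A$ and all $n$, we have $f_n(u)\le f_n(u_n)\le f_n(x)+4^{-n}$.
Thus $u$ minimizes over $A$ the function $\lim f_n=\|\cdot-b\|+g$, where
\[
g:=\gamma h(\cdot-a)+\eps\sum_{n\ge1}2^{-n}h(\cdot-u_n).
\]
The series converges because $\{u_n\}$ is bounded, and the series of gradients converges uniformly.
Hence $g$ is Fr\'echet differentiable and $\|\nabla g\|\le\gamma+\eps$.
\end{proof}

\begin{theorem}[Kruger and Thao]\label{main}
Let $\{A,B\}$ be DIL-restrictedly regular at $\bx$, and let $\tau\in(0,1]$, $\sigma\in[0,1)$ and $\gamma$ satisfy
\[
\gamma<\hat\theta_4[A,B](\bx),\qquad 0<\gamma-\sigma\le\tau,\qquad c:=\tau^{-1}(1-\gamma^2+\gamma\sigma)<1.
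\]
Then every sequence of $(\tau,\sigma)$-alternating projections for $\{A,B\}$ with $x_0$ close enough to $\bx$ converges to a point of $A\cap B$ with $R$-linear rate $c$.
\end{theorem}

A negative $c$, possible only when $\hat\theta_4[A,B](\bx)=+\infty$, is to be replaced by $0$; the sequence is then eventually constant.

\begin{proof}
Fix $\theta>\gamma$ and $\rho>0$ for which \eqref{IT} holds.
We show that
\begin{equation}\label{step}
d(b,A)\le\tau c\|a-b\|
\quad\mbox{if}\quad
a\in A,\ \ b\in P_B^{\tau,\sigma}(a),\ \ \|b-\bx\|+\|a-b\|<\rho.
\end{equation}
We may suppose that $b\notin A$ and, after a translation and a dilation of $X$, that $b=0$ and $\|a\|=1$.
Then $d(a,B)\ge\tau$ and $d(a,N_B(0))\le\sigma$.
Take $\eps\in(0,\theta-\gamma)$ and the point $u$ from Lemma~\ref{pen}.
By \eqref{value}, $\|u\|\le1$, so both $0$ and $u$ lie in $\B_\rho(\bx)$.

We claim that $\|u-a\|\ge\gamma-\sigma$.
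If $u\in B$, then $\|u-a\|\ge\tau\ge\gamma-\sigma$.
If $u\notin B$, put $e:=u/\|u\|$.
By \eqref{normal}, $d(-e,N_A(u))<\theta$, so \eqref{IT} for the points $u$ and $0$ forces $d(e,N_B(0))>\gamma$.
The vectors $e-\|u\|a$ and $u-a$ have the same squared norm $1-2\ang{u,a}+\|u\|^2$.
Therefore
\begin{equation}\label{far}
\gamma<d(e,N_B(0))\le\|u-a\|+d(\|u\|a,N_B(0))\le\|u-a\|+\sigma\|u\|,
\end{equation}
and the claim follows.
Now \eqref{value} gives $d(0,A)\le\|u\|\le1-\gamma(\gamma-\sigma-\eps)$.
Letting $\eps\downarrow0$ proves \eqref{step}.
By symmetry, \eqref{step} also holds with $A$ and $B$ interchanged.

Put $r_n:=\|x_n-x_{n-1}\|$.
Since $r_{n+1}\le\tau^{-1}\|x_n-\bx\|$, we have $\|x_1-\bx\|+2r_2/(1-c)<\rho$ when $x_0$ is close enough to $\bx$.
Let $n\ge2$ and suppose that $r_{k+1}\le cr_k$ for $2\le k<n$.
Then
\[
\|x_n-\bx\|+r_n\le\|x_1-\bx\|+2(r_2+\dots+r_n)<\rho,
\]
so \eqref{step} applies to $x_{n-1}$ and $x_n$, and yields $r_{n+1}\le cr_n$.
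By induction, $r_n\le c^{n-2}r_2$ for all $n\ge2$.
Hence $\{x_n\}$ converges with $R$-linear rate $c$, and its limit lies in both closed sets.
\end{proof}

\begin{remark}
1. The second paragraph of the proof of Lemma~\ref{pen} is the standard proof of the Borwein--Preiss principle \cite{BP}, in the form due to Li and Shi \cite{LS} (see also \cite[Theorem~2.5.2]{BZ}), with $h$ as the gauge.
The set $S_1$ is a smoothed version of the set $W$ in the finite dimensional proof of \cite[Theorem~5.1]{DIL}, and the ideas of proving \eqref{step} and of comparing $u-b$ with $a-b$ come from \cite[Theorem~6.1]{DIL}.
The saving here comes from letting one smooth penalty deliver both the decrease \eqref{value} and the normal \eqref{normal} at the same point.

2. The proof gives a little more than is stated.
Let $\gamma<1$.
Substituting in \eqref{value} either $\|u-a\|\ge\tau$ or the full inequality \eqref{far}, we see that $c$ can be replaced by
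\[
\tau^{-1}\max\left\{1-\gamma\tau,\ \frac{1-\gamma^2}{1-\gamma\sigma}\right\}
\]
whenever this number is less than $1$, and the restriction $\gamma-\sigma\le\tau$ is then unnecessary.
Under that restriction, the new rate does not exceed $c$.
\end{remark}

\subsection{Convergence under uniform regularity}\label{S32}

For $\sigma\in[0,1)$, put $P_A^\sigma(x):=\{a\in A\mid d(x-a,N_A(a))\le\sigma\|x-a\|\}$.

\begin{definition}[\cite{KT}]
A sequence of \emph{$\sigma$-alternating projections} for $\{A,B\}$ is a sequence $\{x_n\}$ with
$x_{2n+1}\in P_B^{\sigma}(x_{2n})$ and $x_{2n+2}\in P_A^{\sigma}(x_{2n+1})$ for all $n\ge0$, whose step lengths $r_n:=\|x_n-x_{n-1}\|$ are nonincreasing.
\end{definition}

Write $\angle(x,y)\in[0,\pi]$ for the angle between nonzero vectors, and set
\[
\varphi:=\arccos\max\{\hat c,-1\},\qquad\psi:=\arcsin\sigma.
\]
If $K$ is a closed convex cone, $x\ne0$ and $d(x,K)\le\sigma\|x\|$, then the projection $p$ of $x$ on $K$ is nonzero and orthogonal to $x-p$.
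Hence $K$ contains a unit vector making an angle at most $\psi$ with $x$.

\begin{theorem}\label{second}
Let $\{A,B\}$ be uniformly regular at $\bx$, let $A$ be super-regular at $\bx$, and suppose that
\[
c_1:=\frac{\cos(\varphi-\psi)}{\cos\psi}<1,\quad\mbox{that is,}\quad\psi<\frac\varphi2.
\]
Then, for any $c\in(\max\{c_1,0\},1)$, every sequence of $\sigma$-alternating projections for $\{A,B\}$ with $x_0$ and $x_1$ close enough to $\bx$ converges to a point of $A\cap B$ with $R$-linear rate $\sqrt c$.
\end{theorem}

\begin{proof}
Choose $\varphi'\in(\psi,\varphi)$ and $\eta>0$ with $\cos(\varphi'-\psi)+2\eta\le c\cos\psi$.
Take $\delta>0$ so small that the super-regularity inequality holds with $\eta$, and $\angle(-u,v)\ge\varphi'$ for all unit normals $u$ to $A$ and $v$ to $B$ at points of $\B_\delta(\bx)$.

Let $a\in A$, $b\in P_B^\sigma(a)$ and $a'\in P_A^\sigma(b)$ lie in $\B_\delta(\bx)$, with $\|a'-b\|\le\|a-b\|$.
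We show that
\begin{equation}\label{step2}
\|a'-b\|\le c\|a-b\|.
\end{equation}
We may suppose that $b=0$ and $0<\|a'\|\le\|a\|=1$.
There are unit vectors $u\in N_A(a')$ and $v\in N_B(0)$ with $\angle(-u,a')\le\psi$ and $\angle(v,a)\le\psi$.
By the triangle inequality for angles, $\angle(-u,a)\ge\varphi'-\psi$.
Thus
\[
\|a'\|\cos\psi\le\ang{-u,a'}=\ang{-u,a}+\ang{u,a-a'}\le\cos(\varphi'-\psi)+2\eta\le c\cos\psi,
\]
which is \eqref{step2}.

Suppose that $\|x_0-\bx\|+4r_1/(1-c)<\delta$.
We check that $r_{2k+2}\le c^kr_1$ for all $k\ge0$.
This is clear for $k=0$.
If $m\ge1$ and it holds for $k<m$, then monotonicity gives $r_1+\dots+r_{2m+2}\le4r_1/(1-c)$.
So $x_{2m},x_{2m+1},x_{2m+2}\in\B_\delta(\bx)$, and \eqref{step2} yields $r_{2m+2}\le cr_{2m+1}\le cr_{2m}\le c^mr_1$.
Hence $r_n=O(c^{n/2})$, and the conclusion follows.
\end{proof}

\begin{remark}
1. Theorem~\ref{second} contains \cite[Theorem~34]{KT}, which has in place of $c_1$ the constant
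\[
c_0:=\hat c(1-\sigma^2)+\sigma^2+2\sigma\sqrt{1-\sigma^2}+\sigma.
\]
Indeed, if $\hat c=-\infty$, then $c_1=-1$ and every $c\in(0,1)$ is allowed.
Otherwise $\hat c=\cos\varphi$, and $c_0<1$ forces $\psi\le\pi/3$, because $c_0\ge\sin^2\psi-\cos^2\psi+\sin\psi$.
In that case
\[
c_1=\cos\varphi+\sin\varphi\tan\psi\le\cos\varphi+2\sin\psi\le\cos\varphi+(1+2\cos\psi)\sin\psi\le c_0.
\]

2. The bound $\psi<\varphi/2$ cannot be relaxed.
Let $A$ and $B$ be lines in the plane meeting at $\bx$ at an angle $\varphi\in(0,\pi/2]$.
Take $a\in A$ and $b\in B$ on the two sides of this angle, at the same arbitrarily small positive distance from $\bx$.
Then $a,b,a,b,\dots$ is a divergent sequence of $\sigma$-alternating projections for $\sigma=\sin(\varphi/2)$.

3. Arguing with angles follows \cite[Theorem~6.1]{LLM} and \cite[Lemma~4.2]{Luk}, where the projections on $A$ are exact.
The possibility of using angles in the present setting is mentioned in \cite[Remark~35]{KT}.
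\end{remark}

\begin{thebibliography}{10}

\bibitem{BP}
{\sc Borwein, J.~M., and Preiss, D.}
A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions.
{\em Trans. Amer. Math. Soc. 303} (1987), 517--527.

\bibitem{BZ}
{\sc Borwein, J.~M., and Zhu, Q.~J.}
{\em Techniques of Variational Analysis}.
Springer, New York, 2005.

\bibitem{BLM}
{\sc Bui, H.~T., Loxton, R., and Moeini, A.}
A note on the finite convergence of alternating projections.
arXiv:2008.06314 (2020).

\bibitem{DIL}
{\sc Drusvyatskiy, D., Ioffe, A.~D., and Lewis, A.~S.}
Transversality and alternating projections for nonconvex sets.
{\em Found. Comput. Math. 15} (2015), 1637--1651.

\bibitem{Iof}
{\sc Ioffe, A.~D.}
Metric regularity and subdifferential calculus.
{\em Uspekhi Mat. Nauk 55}, 3 (2000), 103--162.

\bibitem{KT}
{\sc Kruger, A.~Y., and Thao, N.~H.}
Regularity of collections of sets and convergence of inexact alternating projections.
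{\em J. Convex Anal. 23} (2016), 823--847.
Statement numbers refer to arXiv:1501.04191.

\bibitem{LLM}
{\sc Lewis, A.~S., Luke, D.~R., and Malick, J.}
Local linear convergence for alternating and averaged nonconvex projections.
{\em Found. Comput. Math. 9} (2009), 485--513.

\bibitem{LS}
{\sc Li, Y., and Shi, S.}
A generalization of Ekeland's $\eps$-variational principle and its Borwein--Preiss smooth variant.
{\em J. Math. Anal. Appl. 246} (2000), 308--319.

\bibitem{Luk}
{\sc Luke, D.~R.}
Local linear convergence of approximate projections onto regularized sets.
arXiv:1108.2243 (2011).

\bibitem{NR}
{\sc Noll, D., and Rondepierre, A.}
On local convergence of the method of alternating projections.
{\em Found. Comput. Math. 16} (2016), 425--455.

\end{thebibliography}
\end{document}
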